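# Detecting a periodic signal whose frequency drifts: minimax rates and a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vibrating target seldom keeps a constant frequency. We study the detection, in Gaussian fixed design regression with $n$ observations, of a signal $g\circ\varphi$ whose periodic shape $g$ and phase $\varphi$ are both unknown. The shape lies in a Sobolev ball of integer order $s\ge1$, and the phase has a bounded derivative of integer order $r\geq2$. The frequency is of the order of a power of $n$, small enough for the relevant harmonics to stay below the Nyquist frequency. We first determine the minimax separation rate up to a factor $n^{o(1)}$. Then, for rational parameters and assuming the partite hypergraph planted clique conjecture, we determine with the same accuracy the best rate of polynomial time tests. The two rates differ by a power of $n$ whenever periodicity improves the minimax exponent at all. For instance, with $s=1$, about $\sqrt n$ cycles and a bounded $\varphi''$, they are $n^{-4/11}$ and $n^{-1/3}$. Both are attained, up to a logarithmic factor, by multiple Fisher tests which use neither the variance, nor the smoothness of the shape, nor the size of the drift. The lower bounds rest on an embedding of sparse tensors into smooth time changes.

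*AMS Classification:* Primary 62G10, 62G08; Secondary 62C20, 68Q17.

*Key words and phrases:* Periodic signal detection, frequency drift, minimax separation rates, adaptive test, statistical-computational gap, planted clique.

## 1 Introduction

Suppose that we observe

$$Y_j=f(j/n)+\sigma\varepsilon_j,\quad j\in\{1,\dots,n\},\qquad f=g\circ\varphi, \tag{1}$$

where the $\varepsilon_j$ are independent standard Gaussian variables. The *shape* $g$ is an unknown real function with period one, and the *phase* $\varphi$ is an unknown increasing function. We want to test "$f=0$".

A linear phase gives the model studied by Fromont and Lévy-Leduc (2006) for target detection by laser vibrometry, in which $\varphi'$ is the vibration frequency of the target. They showed that a test which exploits periodicity detects much weaker signals than a test based on smoothness alone. However, their signals have hundreds of harmonics, and such a signal is no longer close to periodic once its phase has drifted by a small fraction of a cycle. We ask how much of the gain survives a drift, and how much of it an efficient algorithm can collect.

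Let $\|f\|_n^2=n^{-1}\sum_{j}f^2(j/n)$, and let $\mathbb P_f$ be the law of $Y$. Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. The uniform separation rate of a test $\Phi$ over a class $\mathcal F$ is

$$\rho(\Phi,\mathcal F,\delta)=\inf\Big\{\rho>0:\ \sup_{f\in\mathcal F,\ \|f\|_n\ge\rho}\mathbb P_f(\Phi=0)\le\delta\Big\}.$$

Its infimum $\tilde\rho(\mathcal F,\alpha,\delta)$ over the tests of level $\alpha$ is the minimax separation rate (Ingster, 1993; Baraud, 2002).

Our first aim is to evaluate this rate in model (1). Suppose that $g$ has smoothness $s$ and that the record contains about $\nu$ cycles. For a known period, and in a specified range of the parameters, Fromont and Lévy-Leduc obtain the rate $n^{-2s/(4s+1)}$. Smoothness alone gives

$$\bar\rho=\big(\sqrt\nu/n\big)^{\frac{2s}{4s+1}}.$$

Signals of the form $g\circ\varphi$ are standard in time-frequency analysis (Wu, 2013). Candès, Charlton and Helgason (2008) and Helgason (2008) treat a sinusoidal shape with an unknown smooth phase, which they track by dynamic programming. Arias-Castro, Candès, Helgason and Zeitouni (2008) give minimax bounds for the related problem of detecting a path in a graph. We know of no separation rates when the shape and the phase are both nonparametric. We find a rate with three regimes, one of which is $\bar\rho$.

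Our second aim is to find the best rate that can be reached in polynomial time. Computing cost is a recognized limit on searches for periodicity. Brady and Creighton (2000) and Meinshausen, Bickel and Rice (2009) optimize sensitivity under a cost constraint within given families of procedures. Bounds that apply to all efficient tests have been derived from planted clique conjectures for matrix and tensor problems; see Berthet and Rigollet (2013), Ma and Wu (2015), Zhang and Xia (2018) and Brennan and Bresler (2020). The closest results concern principal components supported on a path (Wang, Lou and Pananjady, 2023) and multi-frequency synchronization (Kireeva, Bandeira and Kunisky, 2024). In those models the hidden labels can be chosen independently of one another, whereas here they must form a smooth curve. We show that a barrier of the same kind exists in the univariate regression model (1), and we find its exponent.

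The source of the difficulty can be described simply. If $\varphi$ is known, one projection removes the unknown shape. If $g$ is known, the likelihood can be maximized over the phase one short interval at a time. When both are unknown, the common shape couples all the intervals. To prove that this coupling cannot be exploited efficiently, we build phases from triangular waves at many scales, arranged so that few of the waves are near a corner at any one time. The resulting signals are images of sparse arrays under a linear contraction. This one construction gives both the statistical and the computational lower bound.

Section 2 gives the minimax rate and the tests. Section 3 deals with polynomial time. Section 4 contains an example and returns to laser vibrometry. The proofs are in Section 5, and numerical precision is discussed in the Appendix.

## 2 Minimax separation rates under a smooth drift

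Throughout the paper we fix integers $s\ge1$ and $r\ge2$, positive numbers $R$ and $\sigma$, and exponents $a$ and $\lambda$. We set

$$\nu=n^a,\quad \Lambda=n^\lambda,\qquad\text{where}\quad 0<a<\frac{4s-1}{4s+1},\quad \lambda\ge0. \tag{2}$$

Let $\|\cdot\|_2$ be the norm of $\mathbb L_2([0,1])$. The class $\mathcal F_n$ consists of the functions $g\circ\varphi$ such that $g\in\mathcal C^s(\mathbb R)$ has period one, $\|g^{(s)}\|_2\le R$, and

$$\varphi\in\mathcal C^r([0,1]),\qquad \nu\le\varphi'\le3\nu,\qquad\|\varphi^{(r)}\|_\infty\le\Lambda. \tag{3}$$

At most about $n^{2/(4s+1)}$ harmonics of $g$ will matter. The condition on $a$ says that $\nu n^{2/(4s+1)}=o(n)$, so these harmonics are not aliased.

To follow $D$ harmonics, one needs the phase to within about $1/D$. A polynomial of degree less than $r$ gives this accuracy on an interval of length $1/H(D)$, where

$$H(D)=(\Lambda D)^{1/r}.$$

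We call such an interval a *coherence interval*. For $m\in\mathbb N^*\cup\{\infty\}$ and $D\ge1$, put

$$E_m(D)=\sqrt{\nu D}\ \wedge\ \frac{H(D)\sqrt D}{\sqrt{m\wedge H(D)\wedge D}}. \tag{4}$$

The parameter $m$, which may depend on $n$, will measure the computing budget. The function $E_m$ is continuous and increasing, with $\sqrt D\le E_m(D)\le\sqrt{\nu D}$ and $E_m(2D)\le2E_m(D)$. We define $D_m$ and $\rho_m$ by

$$E_m(D_m)=nD_m^{-2s},\qquad\rho_m=D_m^{-s}.$$

It follows that

$$n^{\frac1{4s+1}}\le D_m\le n^{\frac2{4s+1}},\qquad n\rho_m^2\le E_m(D)\le2n\rho_m^2\quad\text{for }D\in[D_m,2D_m]. \tag{5}$$

Solving the equation on each branch of (4) gives the two extreme cases:

$$\rho_\infty=\bar\rho\wedge\left\{\Big(\frac{\Lambda^{1/(2r)}}n\Big)^{\frac{2s}{4s+1+1/r}}\vee\Big(\frac{\Lambda^{1/r}}n\Big)^{\frac{2s}{4s+2/r}}\right\},\qquad \rho_1=\bar\rho\wedge\Big(\frac{\Lambda^{1/r}}n\Big)^{\frac{2s}{4s+1+2/r}}. \tag{6}$$

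### 2.1 Lower bound

Here $\sigma$ is known. For a prior $\pi$ on the signal, $\mathbb E_\pi$ denotes expectation under $\int\mathbb P_f\,d\pi(f)$.

**Theorem 1.** *Assume (2). Let $\eta>0$, and let $m=m_n$ be any sequence in $\mathbb N^*\cup\{\infty\}$. For large $n$, there is a prior $\pi$ on $\{f\in\mathcal F_n:\|f\|_n\ge n^{-\eta}\rho_m\}$ such that*

$$|\mathbb E_\pi P(Y)-\mathbb E_0P(Y)|\le o(1)\sqrt{\operatorname{Var}_0P(Y)}$$

*uniformly over the polynomials $P$ of degree at most $m$. If $m=\infty$, the bound is uniform over all $P\in\mathbb L_2(\mathbb P_0)$.*

**Corollary 1.** *Under (2), for every $\eta>0$ and all large $n$,*

$$\tilde\rho(\mathcal F_n,\alpha,\delta)\ge n^{-\eta}\rho_\infty .$$

*Proof:* Take $m=\infty$, and let $P$ be a test of level $\alpha$. Its average power under $\pi$ is at most $\alpha+o(1)$, which is less than $1-\delta$ for large $n$. ∎

### 2.2 Upper bound: adaptive tests with unknown variance

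Following Baraud, Huet and Laurent (2003), we combine Fisher tests. Let $N\le n$, and let $S$ be a subspace of $\mathbb R^N$ of dimension $d\in[1,N/2]$. Write $Y^N=(Y_1,\dots,Y_N)$, $\Pi_S$ for the orthogonal projection onto $S$, and $|\cdot|$ for the Euclidean norm. The Fisher test of level $\alpha'$ associated with $S$ rejects when

$$\frac{(N-d)\,|\Pi_SY^N|^2}{d\,|Y^N-\Pi_SY^N|^2}$$

exceeds the $(1-\alpha')$ quantile of the Fisher law with $d$ and $N-d$ degrees of freedom.

Let $\mathcal D$ be the set of powers of two in $[1,n]$, and let $J$ be its cardinality. Let $\mathcal P$ be the set of polynomials of degree less than $r$ with coefficients in $n^{-1}\mathbb Z\cap[-n^2,n^2]$. We use two collections of spaces, omitting those whose dimension is not in $[1,N/2]$.

- **Step functions.** For $B\in\mathcal D$, take $N=n$ and the space of sampled functions that are constant on each interval $((b-1)/B,b/B]$. The level is $\alpha/(2J)$.

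- **Folding along a trial phase.** For $D,M\in\mathcal D$, put $h=m\wedge M\wedge D$ and $N=\lfloor nh/M\rfloor$. For each $(P_1,\dots,P_h)\in\mathcal P^h$, set $\tilde\varphi(t)=P_b(Mt-b+1)$ on $((b-1)/M,b/M]$, for $1\le b\le h$. Take the space of vectors $(G(\tilde\varphi(j/n)))_{j\le N}$, where $G$ is a real trigonometric polynomial with period one and degree at most $D$. The level is $\alpha/(2J^2|\mathcal P|^h)$.

The test $\Phi_m$ rejects when one of these Fisher tests does. It depends only on $n$, $\alpha$, $r$ and $m$. For finite $m$ it consists of $n^{O(m)}$ Fisher tests, so $\Phi_1$ runs in polynomial time.

**Theorem 2.** *The test $\Phi_m$ has level $\alpha$ for every $\sigma$. Under (2), there is a constant $C_0$, independent of $n$ and $m$, such that for all large $n$*

$$\rho(\Phi_m,\mathcal F_n,\delta)\le C_0\sqrt{\log n}\;\rho_m .$$

*Comments:*

Corollary 1 and Theorem 2 give $\tilde\rho(\mathcal F_n,\alpha,\delta)=\rho_\infty\, n^{o(1)}$. This uses no conjecture.

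For finite $m$, the same quantity $\rho_m$ is attained with $n^{O(m)}$ Fisher tests and is a barrier for polynomials of degree $m$. Ding, Kunisky, Wein and Bandeira (2019) found a similar trade-off for sparse principal components. A bound for polynomials is evidence about general algorithms, but it does not prove that they fail. The next section treats all polynomial time algorithms by a reduction.

## 3 Separation rates of polynomial time tests

Fix an integer $d\ge3$ and a rational $\zeta>0$. The problem $\mathrm{HPC}(d,\zeta)$ of size $\kappa$ is defined on a vertex set divided into $\kappa$ known parts, each with $\lceil\kappa^{1+\zeta}\rceil$ vertices. Under the null hypothesis, each set of $d$ vertices is a hyperedge with probability $1/2$, independently. Under the alternative, one vertex is also drawn uniformly from each part, and all the $d$-subsets of these *planted* vertices are made hyperedges.

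The planted set is smaller than the square root of the number of vertices by a polynomial factor. The following assumption is therefore a special case of the partite hypergraph planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3).

**Conjecture (HPC).** *For every $d$ and $\zeta$, no randomized polynomial time algorithm for $\mathrm{HPC}(d,\zeta)$ has a sum of error probabilities whose upper limit, as $\kappa\to\infty$, is less than one.*

Our main result is a reduction, which is itself unconditional.

**Theorem 3.** *Assume (2), with $a$, $\lambda$ and $\sigma$ rational, and let $\eta>0$. There exist $d$, $\zeta$ and a randomized polynomial time map from instances of $\mathrm{HPC}(d,\zeta)$ of size $\kappa$ to $\mathbb R^n$, where $n=n(\kappa)$ grows like a positive power of $\kappa$, with the following property. Up to $o(1)$ in total variation, the output has law $\mathbb P_0$ under the null hypothesis, and under the alternative its law is a mixture of laws $\mathbb P_f$ with*

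$$f\in\mathcal F_n,\qquad\|f\|_n\ge n^{-\eta}\rho_1 .$$

**Corollary 2.** *Under the assumptions of Theorem 3 and Conjecture (HPC), no polynomial time sequence of level $\alpha$ tests satisfies $\rho(\Phi,\mathcal F_n,\delta)<n^{-\eta}\rho_1$ for all large $n$. This holds even if $\sigma$ and all the parameters of the class are known.*

*Proof:* Composed with the map of Theorem 3, such tests would solve $\mathrm{HPC}(d,\zeta)$ with a sum of errors at most $\alpha+\delta+o(1)$. ∎

*Comments:*

Under the conjecture, $\rho_1$ is thus the optimal polynomial time rate up to $n^{o(1)}$, and $\Phi_1$ attains it.

There is a gap as soon as periodicity is useful. Suppose that $\rho_\infty<\bar\rho$. At $D=D_\infty$ we then have $E_\infty(D)=\sqrt{DH(D)}\vee H(D)$, which is smaller than both $\sqrt{\nu D}$ and $H(D)\sqrt D$. Hence $\rho_1>\rho_\infty$. By (6), the ratio is a positive power of $n$.

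When $\rho_1<\bar\rho$, the Fisher test that attains $\rho_1$ reads a single coherence interval and ignores the rest of the record. It is natural to try to improve on it by tracking the frequency and accumulating evidence along the record, or by estimating the shape and the phase alternately. Under the conjecture, no polynomial time procedure gains a power of $n$ in this way uniformly over $\mathcal F_n$.

## 4 An example, and consequences for laser vibrometry

Take $s=1$, $r=2$ and $\Lambda=1$. Over the whole record, the phase then departs from a linear function by less than one cycle. Table 1 gives the rates for $\nu=\sqrt n$.

| Setting | Rate, up to $n^{o(1)}$ |
|---|---|
| Known phase (the classical rate) | $n^{-2/5}$ |
| Unknown phase, all tests | $n^{-4/11}$ |
| Unknown phase, polynomial time tests, under (HPC) | $n^{-1/3}$ |
| Smoothness alone, $\bar\rho$ | $n^{-3/10}$ |

Table 1: Separation rates for $s=1$, $r=2$, $\Lambda=1$, $\nu=\sqrt n$.

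If instead $2/11<a\le1/3$, then $\rho_\infty=n^{-4/11}<\bar\rho=\rho_1$. In this range periodicity improves the minimax exponent, but under (HPC) it does not improve the polynomial time exponent at all.

In vibrometry, the demodulated return from a set of reflectors vibrating together is $g\circ\varphi$, where $g(t)$ is a linear combination of functions $\exp(\mathrm i\beta\cos2\pi t)$. Its real and imaginary parts follow model (1). The quantity $n\|f\|_n^2/\sigma^2$ governs the power that the laser must emit, and (4) can be read in these units. With $D$ harmonics and $H$ coherence intervals, the required energy is of order $\sqrt{DH}+H$ for an exhaustive search and $H\sqrt D$ for the efficient test, up to logarithms. Both are capped by $\sqrt{\nu D}$.

Our lower bounds concern the whole class $\mathcal F_n$. They do not exclude better results when the shape or the drift is known to follow a parametric model.

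## 5 Proofs

We write $e(t)=\exp(2\pi\mathrm it)$. The letter $C$ denotes constants that may depend on all fixed parameters, but not on $n$ or $m$. All statements are for $n$ large enough. In Sections 5.1 and 5.3 we take $\sigma=1$, since rescaling only changes $R$ and constant factors.

We first compare norms. Put $\|F\|_{n,N}^2=N^{-1}\sum_{j\le N}F^2(j/n)$.

**Lemma 1.** *Let $\varphi$ satisfy (3), let $n/\nu\le N\le n$, and let $1\le D\le4n^{2/(4s+1)}$.*

*(i) If $G$ is a trigonometric polynomial of degree at most $D$, then $\|G\|_2/3\le\|G\circ\varphi\|_{n,N}\le3\|G\|_2$ and $\|(G\circ\varphi)'\|_2\le C\nu D\|G\|_2$.*

*(ii) If $\|g^{(s)}\|_2\le R$ and $g_D$ is the Fourier sum of $g$ of degree $D$, then $\|(g-g_D)\circ\varphi\|_{n,N}\le RD^{-s}$.*

*Proof:* Let $G$ be any $\mathcal C^1$ function with period one, and let $T=N/n$. The interval $\varphi([0,T])$ has length $\ell\in[\nu T,3\nu T]$, and $\ell\ge1$. The integral of $G^2$ over it lies between $\ell\|G\|_2^2/2$ and $2\ell\|G\|_2^2$. A change of variables gives

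$$\tfrac16\|G\|_2^2\le T^{-1}\int_0^T(G\circ\varphi)^2\le6\|G\|_2^2 .$$

The same argument applied to $G'$ gives $T^{-1}\int_0^T((G\circ\varphi)')^2\le54\nu^2\|G'\|_2^2$. On $((j-1)/n,j/n]$, any $\mathcal C^1$ function $F$ satisfies $\int(F-F(j/n))^2\le n^{-2}\int F'^2$. Therefore

$$6^{-1/2}\|G\|_2-\frac{8\nu}n\|G'\|_2\le\|G\circ\varphi\|_{n,N}\le6^{1/2}\|G\|_2+\frac{8\nu}n\|G'\|_2 .$$

By (2), $\nu D=o(n)$. For (i), use $\|G'\|_2\le2\pi D\|G\|_2$. For (ii), use $\|g-g_D\|_2\le R(2\pi D)^{-s}$ and $\|(g-g_D)'\|_2\le R(2\pi D)^{1-s}$. ∎

### 5.1 Proof of Theorem 1

We construct a family of signals and represent it as a contracted image of a family of sparse arrays. We then put a prior on the arrays and bound the moments of their overlap.

**• A family of multiscale phases**

Fix an integer $c\ge5$ with $2/c<\eta$, and put $p=c^2$. Let $k,L,u,D$ be integers depending on $n$, and put $K=k^p$. We assume that $k$ is a multiple of 4 which exceeds a fixed positive power of $n$, and that

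$$\begin{gathered}k\le L\le k^{1+2/p},\qquad0\le u\le p,\qquad1\le D\le2n^{2/(4s+1)},\\ k^cK\le H(D),\qquad k^2KL^u\le\nu .\end{gathered} \tag{7}$$

In particular $k\le n^{1/p}$ and $k^c\le n^{1/c}$.

Take a fixed $\mathcal C^r$ probability density supported in $[-1/2,1/2]$, and shrink its support by the factor $k^{-c}$. Let $W$ be the convolution of this density with the triangle $(1/2-k^{-c}/2-|t-3/4|)_+$. Then $W$ vanishes outside $(1/4,5/4)$, and

$$|W'|\le1,\qquad\int|W''|\le4,\qquad|W^{(r)}|\le Ck^{c(r-1)}.$$

Moreover $W'=1$ on $[\frac14+k^{-c},\frac34-k^{-c}]$ and $W'=-1$ on $[\frac34+k^{-c},\frac54-k^{-c}]$. Let $V$ be a fixed $\mathcal C^r$ function equal to 1 on $[0,1]$ and to 0 outside $(-1,2)$.

The integers $i$ with $p-u<i\le p$ are called *levels*. Given digits $x_{i,b}\in\{0,\dots,L-1\}$ and $y_b\in\{0,\dots,k\}$, for $b\in\mathbb Z$, define $\varphi_{x,y}(t)=2\nu t+\psi(t)$, where

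$$\psi(t)=\frac KD\sum_{p-u<i\le p}\frac{L^{p-i}}{k^i}\sum_bx_{i,b}W(k^it-b)+\frac1{4D}\sum_by_bV(Kt-b). \tag{8}$$

The intervals $(b/K,(b+1)/K]$, for $0\le b<K$, are called *blocks*. The intervals on which $\lfloor k^it-1/4\rfloor$ is constant are the *cells* of level $i$.

Cut each block at the points $t$ where, for some level $i$, the distance from $k^it$ to $\frac14+\frac12\mathbb Z$ equals $0$ or $k^{-c}$. The resulting half-open intervals are called *atoms*. Each block contains at most $C$ atoms. For an atom $I$, let $b(I)$ be the index of its block, and let $b_i(I)$ be the value of $\lfloor k^it-1/4\rfloor$ in its interior. Level $i$ is *turning* on $I$ if the above distance is less than $k^{-c}$ there, and *straight* otherwise.

The key property is that

$$\text{at most $c$ of the levels are turning on any atom.} \tag{9}$$

Indeed, suppose that level $i$ is turning at $t$, and let $1\le j<c$. Since $4$ divides $k$, the number $k^{i+j}t$ is within $k^{j-c}\le1/k$ of an integer. So level $i+j$ is straight. Turning levels therefore differ by at least $c$, and there are at most $c^2$ levels.

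The *local configuration* of $(x,y)$ on $I$ is

$$\omega(I)=\big((x_{i,b_i(I)})_i,\ y_{b(I)-1},\ y_{b(I)+1}\big)\in\Omega=\{0,\dots,L-1\}^u\times\{0,\dots,k\}^2 .$$

On $I$ we have $\varphi_{x,y}=\varphi_{I,\omega(I)}+y_{b(I)}/(4D)$. Here $\varphi_{I,\omega}$ is the restriction to $I$ of any phase with local configuration $\omega$ and $y_{b(I)}=0$.

Let $\Gamma$ be the set of triples $(I,\omega,l)$, where $I$ is an atom, $\omega\in\Omega$, and $l$ is an integer with $D<l\le2D$. Its cardinality is at most $C\nu D$. We view $\mathbb C^\Gamma$ as a real Euclidean space, and define a real-linear map $A:\mathbb C^\Gamma\to\mathbb R^n$ by

$$(A\theta)_j=k^{-c}\sqrt{\frac Kn}\ \operatorname{Re}\sum_{(I,\omega,l)\in\Gamma}\theta_{I,\omega,l}\,\mathbb 1_I(j/n)\,e\big(l\varphi_{I,\omega}(j/n)\big).$$

For a real vector $\xi=(\xi_l)_{D<l\le2D}$, set

$$\theta(x,y,\xi)_{I,\omega,l}=\xi_l\,e\Big(\frac{l\,y_{b(I)}}{4D}\Big)\mathbb 1_{\{\omega=\omega(I)\}},\qquad g_\xi(t)=k^{-c}\sqrt{\frac Kn}\sum_l\xi_l\cos(2\pi lt).$$

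By construction,

$$A\,\theta(x,y,\xi)=\big(g_\xi\circ\varphi_{x,y}(j/n)\big)_{j\le n}. \tag{10}$$

**Proposition 1.** *Under the assumptions above, every $\varphi_{x,y}$ satisfies (3), and $A$ has operator norm at most $1/2$.*

The proof uses a standard form of the Kusmin–Landau inequality.

**Lemma 2.** *Let $\Theta$ be $\mathcal C^2$ on an interval $I$, with $0<\beta\le|\Theta'|\le n/2$ and $\int_I|\Theta''|\le\beta$. Then $|\sum_{j/n\in I}e(\Theta(j/n))|\le Cn/\beta$.*

*Proof:* Let $\Theta_j=\Theta(j/n)$. For consecutive design points of $I$, put $d_j=\Theta_{j+1}-\Theta_j$ and $w_j=1/(e(d_j)-1)$. Since $\beta/n\le|d_j|\le1/2$, we have $|w_j|\le n/(4\beta)$. Also $\sum|d_{j+1}-d_j|\le n^{-1}\int_I|\Theta''|\le\beta/n$, so that $\sum|w_{j+1}-w_j|\le Cn/\beta$. Write $e(\Theta_j)=w_j(e(\Theta_{j+1})-e(\Theta_j))$ for all terms but the last, and sum by parts. ∎

*Proof of Proposition 1:* At each time, at most one term of each level in (8) is nonzero, and a block meets at most two cells of each level. By (7), on every block,

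$$\sup|\psi'|+\int|\psi''|\le C\,\frac{KL^u+kK}D\le\frac{C\nu}{kD}. \tag{11}$$

In particular $\nu\le\varphi'_{x,y}\le3\nu$.

Since $r\ge2$, we have $k^{i(r-1)}\le K^{r-1}k^{-(p-i)}$. Also $L(L/k)^p\le k^4$. Hence

$$|\varphi_{x,y}^{(r)}|\le C\frac KDk^{c(r-1)}\sum_iL^{p-i+1}k^{i(r-1)}+C\frac{kK^r}D\le Ck^{4-c}\,\frac{(k^cK)^r}D\le\Lambda .$$

This proves (3).

To bound $A$, fix an atom $I$. Split $\Omega$ into classes by fixing the two $y$-digits and the digits of the turning levels. By (9), there are at most $(k+1)^2L^c\le Ck^{c+3}$ classes. Each has at most $L^u$ elements. Within a class,

$$\varphi'_{I,\omega}(t)=\varphi_*'(t)+\frac KD\,v(\omega),\qquad v(\omega)=\sum_{i\text{ straight}}\pm\,\omega_iL^{p-i},$$

where $\omega_i$ is the digit of level $i$, and neither $\varphi_*$ nor the signs depend on $\omega$. The integers $v(\omega)$ are distinct. Indeed, the highest power $L^j$ at which two digit strings differ contributes at least $L^j$, and the lower powers together contribute at most $L^j-1$.

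Consider the Gram matrix of the vectors $(e(l\varphi_{I,\omega}(j/n)))_{j/n\in I}$, for $\omega$ in one class and $D<l\le2D$. Its entries are exponential sums with phases $\Theta=l\varphi_{I,\omega}-l'\varphi_{I,\omega'}$. By (11),

$$|\Theta'-2\nu(l-l')|\le\nu,\qquad\int_I|\Theta''|\le\nu,\qquad|\Theta'|\le3\nu D\le n/2 .$$

There are three cases.

- A diagonal entry is at most $2n/K$.
- If $l=l'$ and $\omega\ne\omega'$, then $\Theta$ is affine and $|\Theta'|\ge K|v(\omega)-v(\omega')|$. By Lemma 2, the entry has modulus at most $Cn/(K|v(\omega)-v(\omega')|)$.
- If $l\ne l'$, Lemma 2 gives the bound $Cn/(\nu|l-l'|)$.

The sum of the moduli in each row is therefore at most $Cn\log n\,(1/K+L^u/\nu)\le C(n/K)\log n$. The same bound holds for the norm of the Gram matrix.

We now apply the Cauchy–Schwarz inequality over the classes, and use that distinct atoms are disjoint. This gives

$$\|A\|^2\le k^{-2c}\frac Kn\cdot Ck^{c+3}\cdot\frac nK\log n=Ck^{3-c}\log n\le\frac14 .\qquad∎$$

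We record two consequences. First, by Lemma 1,

$$\|g_\xi\|_2^2=\frac{k^{-2c}K|\xi|^2}{2n},\qquad\|g_\xi^{(s)}\|_2\le(4\pi D)^s\|g_\xi\|_2,\qquad\|g_\xi\circ\varphi_{x,y}\|_n\ge\frac{\|g_\xi\|_2}3 . \tag{12}$$

Second, if $Z\sim\mathcal N(\theta,\mathrm{Id})$ and $Z'$ is an independent standard Gaussian vector, then

$$AZ+(\mathrm{Id}-AA^T)^{1/2}Z'\sim\mathcal N(A\theta,\mathrm{Id}). \tag{13}$$

This way of completing the noise works for any contraction. It is also used in the reductions of Brennan and Bresler (2020).

**• The prior**

Let $D=\lceil D_m\rceil$, $E=E_m(D)$ and $H_*=H(D)\wedge\nu$. By (5), $H_*$ exceeds a fixed positive power of $n$. Let $k$ be the largest multiple of 4 with $k^{p+c}\le H_*$, and take $L=k$. Let $u$ be the largest integer in $[0,p]$ with $k^{2+u}K\le\nu$. Then (7) holds, and the maximality of $k$ and $u$ gives

$$H_*\le Ck^cK,\qquad Kk^{-u}\le1+k^3K^2/\nu . \tag{14}$$

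Draw all the following variables independently. The $x_{i,b}$ are uniform on $\{0,\dots,k-1\}$. The $y_b$ are binomial with parameters $(k,1/2)$. The $\xi_l$ are uniform on $\{-\mu,\mu\}$, where

$$\mu^2=k^{-2c}E/(KD).$$

Let $\pi$ be the law of $f=g_\xi\circ\varphi_{x,y}$. By (12), $\|g_\xi\|_2^2=k^{-4c}E/(2n)$. With (5), this gives $\|g_\xi^{(s)}\|_2\le Ck^{-2c}\le R$ and $\|f\|_n\ge n^{-2/c}\rho_m/C$. So $\pi$ has the required support.

**• Moments of the overlap**

Let $Q$ be the real inner product of $\theta(x,y,\xi)$ with an independent copy $\theta(x',y',\xi')$. We write $\|\cdot\|_{(q)}$ for the $\mathbb L_q$ norm of a random variable. We claim that

$$\|Q\|_{(q)}\le Cqk^{-c}\qquad\text{for all integers }2\le q\le m. \tag{15}$$

Say that an atom $I$ is *matched* if $x_{i,b_i(I)}=x'_{i,b_i(I)}$ at every level. Let $X_b$ be the number of matched atoms in block $b$, and let $X=\sum_bX_b$. Then $X_b\le C$ and $X\le CK$. We have

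$$Q=\sum_l\xi_l\xi_l'S_l,\qquad S_l=\sum_bX_bU_{b,l},$$

where

$$U_{b,l}=\mathbb 1_{\{y_{b-1}=y'_{b-1},\ y_{b+1}=y'_{b+1}\}}\cos\frac{\pi l(y_b-y_b')}{2D}.$$

We first bound the moments of $X$ by successive conditioning, as is done for subgraph counts by Janson, Oleszkiewicz and Ruciński (2004). Condition on the event that given atoms $I_1,\dots,I_j$ are matched.

An atom that shares no cell with them is matched with probability $k^{-u}$. For any other atom, let $i$ be the largest level at which it shares a cell with one of them. It is matched with probability at most $k^{-(p-i)}$. For each $i$, there are at most $Cjk^{p-i}$ such atoms. The conditional expectation of $X$ is thus at most $C(Kk^{-u}+j)$.

Expanding $X^q$ as a sum over $q$-tuples of atoms gives $\mathbb EX^q\le(C(Kk^{-u}+q))^q$. Together with $X\le CK$, this yields

$$\|X\|_{(q)}\le C\big(Kk^{-u}+q\wedge K\big). \tag{16}$$

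Next, condition on $x$ and $x'$. Since $D<l\le2D$,

$$|\mathbb EU_{b,l}|\le\cos^{2k}\Big(\frac{\pi l}{4D}\Big)\le2^{-k}.$$

The conditional mean of $S_l$ therefore has modulus at most $2^{-k}X\le\sqrt X$. The $U_{b,l}$ are bounded by one, and they are independent when $b$ runs through a residue class modulo 3. Also $\sum_bX_b^2\le CX$. Hoeffding's inequality, applied to each of the three classes, gives $\mathbb E(|S_l|^q\mid x,x')\le(CqX)^{q/2}$. By (16),

$$\|S_l\|_{(q)}\le C\sqrt{q\,(Kk^{-u}+q\wedge K)}.$$

The signs of the $\xi_l\xi'_l$ are uniform, mutually independent, and independent of the $S_l$. The Khintchine and Minkowski inequalities give $\|Q\|_{(q)}\le\mu^2\sqrt{qD}\max_l\|S_l\|_{(q)}$. The triangle inequality gives the same bound with $D$ in place of $\sqrt{qD}$. Hence, for $q\le m$,

$$\frac{\|Q\|_{(q)}^2}{q^2}\le C\mu^4D\Big(1\wedge\frac Dq\Big)\big(Kk^{-u}+q\wedge K\big)\le Ck^{-4c}\frac{E^2}{K^2D}\Big(\frac{k^3K^2}\nu+m\wedge K\wedge D\Big),$$

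where we used (14).

Since $E^2\le\nu D$, the first term contributes at most $Ck^{3-4c}$. For the second term, we have

$$E^2\,(m\wedge K\wedge D)\le DH_*^2 .$$

If $H_*=H(D)$, this follows from the second branch of (4) and $K\le H(D)$. If $H_*=\nu$, it follows from $E^2\le\nu D$ and $K\le\nu$. By (14), the second term contributes at most $Ck^{-2c}$. This proves (15).

**• Conclusion**

Let $Z$ have law $\mathcal N(0,\mathrm{Id})$ under the null hypothesis. Under the alternative, let it have law $\mathcal N(\theta(x,y,\xi),\mathrm{Id})$ given $(x,y,\xi)$. Let $\mathcal L$ be the likelihood ratio of $Z$, and let $\mathcal L_m$ be its orthogonal projection, under the null law, onto the polynomials of degree at most $m$. We put $\mathcal L_\infty=\mathcal L$.

For any Gaussian location mixture, $\mathbb E_0\mathcal L_m^2=\sum_{q=0}^m\mathbb EQ^q/q!$, where $Q$ is the inner product of two independent draws of the mean (Kunisky, Wein and Bandeira, 2019, Proposition 2.4 and Theorem 2.6). Here $\mathbb EQ=0$. By (15) and Stirling's bound,

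$$\mathbb E_0(\mathcal L_m-1)^2\le\sum_{q\ge2}(Ck^{-c})^q=o(1).$$

By (10) and (13), we can generate $Y$ from $Z$ by the same rule under both hypotheses. The function $\tilde P(Z)=\mathbb E(P(Y)\mid Z)$ has the same mean as $P(Y)$ under each of them, and its null variance is no larger. If $P$ is a polynomial of degree at most $m$, so is $\tilde P$. Therefore

$$\mathbb E_\pi P-\mathbb E_0P=\mathbb E_0\big[(\mathcal L_m-1)(\tilde P-\mathbb E_0\tilde P)\big],$$

and the Cauchy–Schwarz inequality ends the proof. ∎

### 5.2 Proof of Theorem 2

The levels of the Fisher tests add up to at most $\alpha$, which proves the first assertion. For the power we use the following lemma. It is the case of a single space in the power bound of Baraud, Huet and Laurent (2003), as recalled in Theorem 2 of Fromont and Lévy-Leduc (2006).

**Lemma 3.** *Let $Y^N\sim\mathcal N(v,\sigma^2\mathrm{Id})$, let $S$ have dimension $d$, and put $z=\log(2/(\alpha'\delta))$. Suppose that*

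$$d+z\le N/30,\qquad|v-\Pi_Sv|\le|v|/2,\qquad|v|^2\ge28\,\sigma^2\big(\sqrt{dz}+z\big).$$

*Then the Fisher test of level $\alpha'$ has power at least $1-\delta$.*

Let $f=g\circ\varphi\in\mathcal F_n$ satisfy $\|f\|_n\ge C_0\sqrt{\log n}\,\rho_m$, with $C_0\ge1$. Take $D\in\mathcal D\cap[D_m,2D_m)$. Then $RD^{-s}=o(\|f\|_n)$. For $n/\nu\le N\le n$, Lemma 1 gives

$$\|g_D\|_2\ge\frac{\|f\|_n}4,\qquad\|f\|_{n,N}\ge\frac{\|g_D\|_2}4,\qquad\|f-g_D\circ\varphi\|_{n,N}\le\frac{\|g_D\|_2}{20}. \tag{17}$$

So the second condition of Lemma 3 holds for every space that lies within $\|g_D\|_2/20$ of $g_D\circ\varphi$ in the norm $\|\cdot\|_{n,N}$. Moreover, by (5) and (17),

$$N\|f\|_{n,N}^2\ge\frac{C_0^2}C\,\frac Nn\,E_m(D)\log n . \tag{18}$$

**Case 1: $E_m(D)=\sqrt{\nu D}$.** We use step functions, with $B\in\mathcal D\cap[C_1\nu D,2C_1\nu D)$. Each step contains at most $2n/B$ design points. A $\mathcal C^1$ function $F$ is therefore within $\sqrt2\|F'\|_2/B$ of this space. For $F=g_D\circ\varphi$ and a large constant $C_1$, this distance is at most $\|g_D\|_2/20$ by Lemma 1.

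Here $N=n$, $d\le C\nu D=o(n)$ and $z\le C\log n$. By (18), Lemma 3 applies when $C_0$ is large.

**Case 2: $E_m(D)<\sqrt{\nu D}$.** Write $H=H(D)$ and $h_0=m\wedge H\wedge D$. Then $H<\sqrt{\nu h_0}$, which implies $H<\nu$ and $H/h_0<\sqrt\nu$.

Take $M\in\mathcal D\cap[C_2H,2C_2H)$, for a large constant $C_2$. Then $h=m\wedge M\wedge D\ge h_0$, so that

$$N\ge\frac{nh}{2M}\ge\frac n{C\sqrt\nu}\ge\frac n\nu .$$

For $b\le h$, consider the function $t\mapsto\varphi((b-1+t)/M)-\lfloor\varphi((b-1)/M)\rfloor$ on $[0,1]$. Its Taylor polynomial of degree $r-1$ at zero approximates it to within $\Lambda M^{-r}\le C_2^{-r}/D$. This polynomial is bounded by $3\nu+2$ on $[0,1]$, so its coefficients are at most $C\nu$ in modulus. Rounding them gives an element of $\mathcal P$, with a further error of at most $r/n=o(1/D)$.

One of the trial phases therefore satisfies $\tilde\varphi=\varphi+\Delta$ modulo one, with $|\Delta|\le2C_2^{-r}/D$. Expand $g_D$ in its Taylor series, and apply Lemma 1 to each derivative. For $C_2$ large,

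$$\|g_D\circ\tilde\varphi-g_D\circ\varphi\|_{n,N}\le3\|g_D\|_2\sum_{j\ge1}\frac{(4\pi C_2^{-r})^j}{j!}\le\frac{\|g_D\|_2}{20}.$$

For the corresponding space, $d\le2D+1=o(n/\nu)=o(N)$. Also $z\le Ch\log n=o(N)$, because $N/h\ge n/(C\nu)$. Since $h\le D$,

$$\sqrt{dz}+z\le C\sqrt{Dh}\,\log n .$$

On the other hand,

$$\frac Nn\,E_m(D)\ge\frac h{2M}\,H\sqrt{\frac D{h_0}}\ge\frac{\sqrt{Dh}}C .$$

By (18), Lemma 3 applies again when $C_0$ is large. ∎

### 5.3 Proof of Theorem 3

We use the phases (8) with $y=0$ and with digits $x_{i,b}$ that depend only on $b$ modulo $k$. The array $\theta(x,0,\xi)$ is then essentially a sparse tensor of rank one. Its first $p$ factors describe the phase, and the others describe the shape.

**• Choice of the parameters**

Let $c$ and $p$ be as in Section 5.1, and now put $H_*=H(D_1)\wedge\sqrt\nu$. By (4) and (6),

$$D_1=n^{d_1},\qquad H_*=n^{h_1},\qquad n\rho_1^2=H_*\sqrt{D_1},$$

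where $d_1$ and $h_1$ are rational constants in $(0,1)$. Define

$$p'=\Big\lfloor\frac{(p+c)\,d_1}{(2+2/p)\,h_1}\Big\rfloor,\qquad d=p+p',\qquad\zeta=1/p .$$

Consider an instance of size $\kappa$. Let $L=\lceil\kappa^{1+\zeta}\rceil$, and let $k$ be the largest multiple of 4 not exceeding $\kappa/d$. Let $n$ be the least integer with $n^{h_1}\ge k^{p+c}$. Put $D=\lceil D_1\rceil$ and $u=p$. For large $\kappa$,

$$k\le L\le k^{1+2/p},\qquad k^cK\le H_*\le2k^cK,\qquad k^2KL^p\le k^4K^2\le H_*^2\le\nu .$$

So (7) holds.

The definition of $p'$ gives $(kL)^{p'}\le k^{(p+c)d_1/h_1}\le D_1$. It also gives $k^{p'+1}\ge(D_1/C)^{1/(2+2/p)}\ge n^{-1/p}\sqrt{D_1}/C$. Since $k\le L$ and $k\le n^{1/p}$, we obtain

$$(kL)^{p'}\le D,\qquad n^{-2/p}\sqrt{D_1}/C\le k^{p'}\le\sqrt{D_1}. \tag{19}$$

**• From the hypergraph to a Gaussian tensor**

Keep $dk$ of the parts, and group them into $d$ families of $k$ parts. A vertex of a family is a pair $(b,x)$, where $b\in\mathbb Z/k\mathbb Z$ names its part and $x\in\{0,\dots,L-1\}$. Under the alternative, let $(b,x^*_{i,b})$ be the planted vertex of part $b$ in family $i$.

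Record the hyperedge indicators of the sets that have one vertex in each family. Given the planted vertices, these indicators are independent fair bits, except that they equal one when all $d$ vertices are planted.

We convert the bits into Gaussian variables by the method of Ma and Wu (2015); see also Brennan, Bresler and Huleihel (2018). Let $\mu=1/\log n$, and let $\gamma_\mu$ be the density of $\mathcal N(\mu,1)$. Replace a one by a draw from $\gamma_\mu$. Replace a zero by a draw from the density proportional to $(2\gamma_0-\gamma_\mu)_+$. The latter is obtained by rejection sampling from $\gamma_0$, with acceptance probability at least $1/2$.

A fair bit then yields a law whose total variation distance from $\mathcal N(0,1)$ is at most

$$\int(\gamma_\mu-2\gamma_0)_+\le\mathbb P\big(\mathcal N(\mu,1)>\mu^{-1}\log2\big)\le\exp\big(-(\log n)^2/C\big).$$

The number of entries is polynomial in $n$. Up to $o(1)$ in total variation, we thus obtain a tensor $T$ with law $\mathcal N(0,\mathrm{Id})$ under the null hypothesis. Under the alternative, and given the planted vertices, its law is $\mathcal N(T^*,\mathrm{Id})$. Here $T^*$ equals $\mu$ on the tuples of planted vertices and zero elsewhere.

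**• From the tensor to the regression model**

By (19), we can number the $p'$-tuples $w$ that have one vertex in each of the last $p'$ families by distinct integers $l(w)\in(D,2D]$.

Let $\bar b_i(I)$ be $b_i(I)$ modulo $k$. For $t$ in the interior of $I$, the integer $b_i(I)$ is either $\lfloor k^it\rfloor$ or $\lfloor k^it\rfloor-1$. So $\bar b_i(I)$ leaves two possibilities for the $i$-th digit of $t$ in base $k$. The first $p$ digits of $t$ determine its block. It follows that each value of $(\bar b_1(I),\dots,\bar b_p(I))$ is taken by at most $C_3$ atoms, where $C_3$ is an integer depending only on $p$.

Define a linear map $A_0$ from tensors to $\mathbb C^\Gamma$ as follows. For $\omega=(x_1,\dots,x_p,0,0)$, put

$$(A_0T)_{I,\omega,l(w)}=C_3^{-1/2}\;T\big((\bar b_1(I),x_1),\dots,(\bar b_p(I),x_p),w\big),$$

and set all other coordinates to zero. Each entry of $T$ is used at most $C_3$ times, so $\|A_0\|\le1$. Moreover $A_0T^*=\theta(x,0,\xi)$, where

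$$x_{i,b}=x^*_{i,\,b\bmod k},\qquad\xi_l=\begin{cases}\mu\,C_3^{-1/2}&\text{if }l=l(w)\text{ for a tuple $w$ of planted vertices},\\0&\text{otherwise.}\end{cases}$$

Apply (13) to $T$, with the contraction $AA_0$ in place of $A$, and output the result. The matrices have polynomial size and do not depend on the planted set. Up to $o(1)$ in total variation, the output has law $\mathbb P_0$ under the null hypothesis. By (10), under the alternative and given the planted vertices, it has law $\mathbb P_f$ with $f=g_\xi\circ\varphi_{x,0}$.

It remains to check that $f$ belongs to $\mathcal F_n$ and is large enough. The phase satisfies (3) by Proposition 1. We have $|\xi|^2=\mu^2k^{p'}/C_3$. By (12), (19) and the relation $k^cK\le H_*\le2k^cK$,

$$\frac{k^{-3c}\,n^{-2/p}}{C(\log n)^2}\,\rho_1^2\le\|g_\xi\|_2^2\le k^{-3c}\rho_1^2 .$$

The upper bound gives $\|g_\xi^{(s)}\|_2\le Ck^{-3c/2}\le R$. Since $k^{3c}\le n^{3/c}$ and $2/p<1/c$, the lower bound gives $\|f\|_n\ge n^{-2/c}\rho_1/3\ge n^{-\eta}\rho_1$. ∎

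## 6 Appendix: finite precision

We have described the algorithms with real numbers. The conclusions also hold when a test receives the observations rounded to $n$ binary places. Ma and Wu (2015) discuss this convention.

For the reduction, choose $V$ and the density defining $W$ to be piecewise polynomials with rational coefficients and knots. The entries of $AA_0$ can then be computed to any polynomial number of digits in polynomial time. The same holds for the square root in (13), whose binomial series converges geometrically because $\|AA_0\|\le1/2$. Stop each rejection sampler after $n$ trials, and generate the random variables with a sufficiently large polynomial number of digits.

The computed output can then be coupled with the ideal one so that they differ by at most $2^{-2n}$ in each coordinate, with probability $1-o(1)$. The ideal output is within $o(1)$ in total variation of a mixture of Gaussian laws with covariance $\sigma^2\mathrm{Id}$. So the two rounded outputs coincide with probability $1-o(1)$.

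For $\Phi_1$, one may discard the trial phases for which the quadratic form $G\mapsto\|G\circ\tilde\varphi\|_{n,N}^2$ has a computed eigenvalue below $1/100$ in the Fourier basis. The phase used in Section 5.2 is kept, because the argument given there shows that $\|G\circ\tilde\varphi\|_{n,N}\ge\|G\|_2/4$ for every $G$ of degree at most $D$. The remaining projections are well conditioned, and the individual levels are at least $n^{-C}$. Polynomial precision therefore changes the rejection probabilities by $o(1)$. This is absorbed by running the construction with $\alpha/2$ and $\delta/2$.
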